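\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sH}{{\mathsf{H}}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\btheta}{\bm{\theta}}

\title{On the Stability of Super-Resolution and\\ a Markov Inequality for Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super-resolution asks for the amplitudes and positions of point sources, given $N$ noisy Fourier coefficients. Ferreira Da Costa and Mitra proved that the eigenvalues of its Fisher information matrix are bounded above and away from zero, uniformly in $N$, when the sources are $3.54/N$ apart. Their proof and its later sharpening both design a bandlimited function and apply Poisson summation to it. A short proof is given here that needs no such function, no summation formula and no numerical evaluation, and that holds for a separation of $3/N$. The unobserved part of the signal is integrated three times. The result oscillates quickly, as it has only high frequencies. Between the sources it is quadratic, up to an error controlled by the observed part, and a quadratic cannot oscillate quickly. Comparing these two facts yields stability.
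\end{abstract}

\section{Introduction}

An instrument of limited bandwidth records only the low frequencies of a stream of point sources. Estimating the sources from such data is called super-resolution, or line spectral estimation. Through the Cram\'er--Rao bound, the Fisher information matrix (FIM) limits the accuracy of every unbiased estimator. It is therefore of interest to know how far apart the sources must be for the FIM to stay well conditioned as the number $N$ of measurements grows.

Ferreira Da Costa and Mitra~\cite{FM} showed that a distance of $3.54/N$ suffices, whatever the number of sources. They reached this conclusion through a higher order version of the Beurling--Selberg approximation problem. This paper derives it from Parseval's identity, Taylor's formula, and the inequality $\|p'\|\le 8\|p\|$ for the $L_2$ norms of a quadratic polynomial and its derivative on an interval of length one.

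\subsection{Contributions and Organization of the Paper}

Section~\ref{sec:stability} presents the model and the earlier proofs. The theorem of~\cite{FM} is stated in Proposition~\ref{prop:main}, with $3$ in place of $3.54$, and is reduced to the singular value bounds of Lemma~\ref{lem:W}. Our contribution is the proof of that lemma, and in particular of its lower bound. Section~\ref{sec:poly} deduces both bounds from two calculus inequalities, stated in Proposition~\ref{prop:calculus} and proved in Section~\ref{sec:proof}. No result of the cited literature is needed for these bounds. Section~\ref{sec:conclusion} concludes.

\subsection{Notation and Definitions}

Boldface letters stand for vectors and matrices. The Euclidean norm is $\|\cdot\|_2$, and $\|\cdot\|$ is the $L_2$ norm on the torus $\bbT=\bbR/\bbZ$. The $L_2$ norm on an interval $I$ is $\|\cdot\|_I$. We write $A\lesssim B$ if $A\le CB$ for an \emph{absolute} constant $C$.

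Let $N=2n+1\ge3$. For $\tau\in\bbT$, the vectors $\bv_0(\tau),\bv_1(\tau)\in\bbC^N$ have the entries
\begin{equation}\label{eq:atoms}
\frac{1}{\sqrt N}\,e^{-i2\pi k\tau}
\quad\text{and}\quad
\frac{-i2\pi k\,C_N}{\sqrt N}\,e^{-i2\pi k\tau},
\qquad |k|\le n.
\end{equation}
The constant $C_N=\sqrt{3/(\pi^2(N^2-1))}$ makes them an orthonormal pair, and satisfies $1/(2N)\le C_N\le 1/N$. The \emph{sensitivity matrix} of $\btau\in\bbT^r$ is
\[
\bW=[\bv_0(\tau_1),\dots,\bv_0(\tau_r),\bv_1(\tau_1),\dots,\bv_1(\tau_r)].
\]
The least distance on $\bbT$ between two entries of $\btau$ is denoted by $\Delta(\btau)$. Conditions on $\Delta(\btau)$ are void if $r=1$.

The points $\tau_\ell$ cut $\bbT$ into open arcs, called \emph{gaps}. A function $g$ is \emph{piecewise smooth} if its restriction to each gap extends smoothly to both endpoints. Its derivatives $g',g'',g'''$ are always the classical ones, taken inside the gaps. Their one-sided limits are written $g^{(j)}(\tau_\ell\pm)$.

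\section{The Stability of Super-Resolution}\label{sec:stability}

\subsection{Signal Model}

We use the model of~\cite{FM}. Sources with positions $\btau\in\bbT^r$ and amplitudes $\bc\in\bbC^r$ produce the data
\begin{equation}\label{eq:model}
\bm{y}=\sum_{\ell=1}^r c_\ell\,\bv_0(\tau_\ell)+\bm{w},
\end{equation}
where $\bm{w}$ is white Gaussian noise of variance $\sigma^2$. The amplitudes obey $1\le|c_\ell|\le\kappa$, and the unknown is $\btheta=(\bc,C_N^{-1}\btau)$. The Jacobian of the mean of $\bm{y}$ with respect to $\btheta$ is $\bW\bD$, where $\bD=\operatorname{diag}(1,\dots,1,c_1,\dots,c_r)$. The FIM is thus
\begin{equation}\label{eq:FIM}
\bJ(\btheta)=\sigma^{-2}\bD^\sH\bW^\sH\bW\bD.
\end{equation}

\subsection{Earlier Proofs and Resolution Limits}

The usual way to bound such matrices goes back to Ingham~\cite{Ingham}. The cutoff $|k|\le n$ is replaced by a bandlimited minorant or majorant, which cancels the interactions between distinct sources. For the first $r$ columns of $\bW$, Moitra~\cite{Moitra} used the Beurling--Selberg functions~\cite{Vaaler}. These decay too slowly to handle the other $r$ columns. The proof in~\cite{FM} therefore dilates and cubes them, applies Poisson summation to three families of series, and checks by numerical evaluation that the resulting lower bound is positive for $N\Delta(\btau)\ge3.54$.

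The closest later work is that of Hockmann~\cite{Hockmann}, who proved the lower bound down to the sharp threshold $n\Delta(\btau)>1$ and extended it to all dimensions. He keeps the scheme of~\cite{FM}, with a minorant due to Hockmann and Kunis~\cite{HK}. It comes from applying a differential operator to the self-convolution of a Bessel-type window, which is a raised cosine in dimension one. The proof needs the sign and decay of the minorant, and the curvature of its Fourier transform at the origin. It does not address the upper bound. Bounds for weighted systems, by second order bandlimited approximation or by discrete variation, are reviewed in~\cite{GFL}; we know them only from that account.

The argument below has no counterpart of the minorant or of the window. Its ingredients are classical. Markov inequalities in integral norms appear in~\cite{HST}. The upper bound follows Gallagher's proof of the large sieve~\cite{Gallagher}. The lower bound is a mirror image of Gr\"ochenig's approach to irregular sampling~\cite{Grochenig}, which sets a local Wirtinger inequality against the slow variation of a low-pass function. We set a local Markov inequality against the fast variation of a high-pass function. We are not aware of an earlier use of this comparison for the present problem.

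\subsection{Stability of the Fisher Information Matrix}

\begin{definition}[Stability~\cite{FM}]\label{def:stable}
Problem~\eqref{eq:model} is \emph{stable} for the separation parameter $\alpha$ and the dynamic range $\kappa$ if $\sigma^2\lambda_{\min}(\bJ(\btheta))$ has a positive lower bound, depending only on $\alpha$ and $\kappa$, over all $N$ and all $\btheta$ with $N\Delta(\btau)\ge\alpha$ and $1\le|c_\ell|\le\kappa$.
\end{definition}

The main theorem of~\cite{FM} is the case $\alpha\ge3.54$ of the following statement.

\begin{proposition}[Stability under Separation]\label{prop:main}
There are positive functions $h_-$ and $h_+$ on $[3,\infty)$, respectively non-decreasing and non-increasing, such that
\begin{subequations}
\begin{align}
\lambda_{\min}(\bJ(\btheta))&\ge\sigma^{-2}h_-(\alpha),\\
\lambda_{\max}(\bJ(\btheta))&\le\sigma^{-2}\kappa^2h_+(\alpha)
\end{align}
\end{subequations}
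whenever $N\Delta(\btau)\ge\alpha\ge3$ and $1\le|c_\ell|\le\kappa$. In particular, problem~\eqref{eq:model} is stable for all $\alpha\ge3$ and $\kappa\ge1$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:main}}

It is enough to control the sensitivity matrix.

\begin{lemma}[Conditioning of $\bW$]\label{lem:W}
If $N\Delta(\btau)\ge3$, then
\begin{equation}
\|\bu\|_2\lesssim\|\bW\bu\|_2\lesssim\|\bu\|_2
\quad\text{for all }\bu\in\bbC^{2r}.
\end{equation}
\end{lemma}

Let $h_-(\alpha)$ and $h_+(\alpha)$ be the infimum and the supremum of $\|\bW\bu\|_2^2$ over all $N$, all $\btau$ with $N\Delta(\btau)\ge\alpha$, and all unit vectors $\bu$. This set shrinks as $\alpha$ grows, which gives the monotonicity. By Lemma~\ref{lem:W}, both functions are positive and finite on $[3,\infty)$. The singular values of $\bD$ lie in $[1,\kappa]$, so~\eqref{eq:FIM} gives the two bounds. \qed

\section{Relationship with Piecewise Quadratic Approximation}\label{sec:poly}

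\subsection{Two Inequalities between the Sources}

A function with a small third derivative is locally close to a quadratic. It inherits from quadratics a bound on its first derivative and a bound on its point values.

\begin{proposition}[Almost Quadratic Functions]\label{prop:calculus}
Let $r\ge2$ and $0<\eta\le\Delta(\btau)$. Every piecewise smooth function $g$ satisfies
\begin{equation}\label{eq:markov}
\eta\|g'\|\le8\|g\|+72\,\eta^3\|g'''\|,
\end{equation}
and, for $j=0,1,2$ and either choice of sign,
\begin{equation}\label{eq:values}
\eta^{2j+1}\sum_{\ell=1}^r|g^{(j)}(\tau_\ell\pm)|^2\lesssim\|g\|^2+\eta^6\|g'''\|^2.
\end{equation}
\end{proposition}

The only constant whose size will matter is the $8$ in~\eqref{eq:markov}.

\subsection{Proof of Lemma~\ref{lem:W}}

If $r=1$, the columns of $\bW$ are orthonormal. Assume that $r\ge2$, and set $\eta=3/N\le\Delta(\btau)$.

\emph{Lower bound.} Split $\bu$ into halves $\bu_0,\bu_1\in\bbC^r$, and consider the distribution on $\bbT$
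\[
\mu=\sum_{\ell=1}^r\big(u_{0,\ell}\,\delta_{\tau_\ell}-C_Nu_{1,\ell}\,\delta'_{\tau_\ell}\big).
\]
By~\eqref{eq:atoms}, its Fourier coefficients $\widehat\mu(k)$ with $|k|\le n$ are the entries of $\sqrt N\,\bW\bu$. Let $f$ be its low-pass part, and let $g$ be its high-pass part integrated three times:
\[
f(t)=\sum_{|k|\le n}\widehat\mu(k)e^{i2\pi kt},\quad
g(t)=\sum_{|k|>n}\frac{\widehat\mu(k)}{(i2\pi k)^3}e^{i2\pi kt}.
\]
Then $\|f\|^2=N\|\bW\bu\|_2^2$. The coefficients of $g$ are $O(k^{-2})$, so $g$ is continuous. Its third distributional derivative is $\mu-f$. Hence $g$ is piecewise smooth with $g'''=-f$ in the gaps, and at $\tau_\ell$ the functions $g''$ and $g'$ jump by $u_{0,\ell}$ and $-C_Nu_{1,\ell}$, respectively.

As $g$ itself has no jump, the Fourier coefficients of $g'$ are $i2\pi k\,\widehat g(k)$. Only frequencies $|k|>N/2$ occur, so Parseval's identity gives $\|g'\|\ge\pi N\|g\|$. With $\pi N\eta=3\pi>9$ and~\eqref{eq:markov}, we obtain
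\begin{equation}\label{eq:key}
9\|g\|\le\eta\|g'\|\le8\|g\|+72\,\eta^3\|f\|.
\end{equation}
Thus $\|g\|\le72\,\eta^3\|f\|$. A jump is a difference of two one-sided limits, so~\eqref{eq:values} with $j=2$ and $j=1$ now yields
\[
\eta^5\|\bu_0\|_2^2+\eta^3C_N^2\|\bu_1\|_2^2
\lesssim\eta^6\|f\|^2=3\eta^5\|\bW\bu\|_2^2.
\]
Since $C_N\ge\eta/6$, this proves $\|\bu\|_2\lesssim\|\bW\bu\|_2$.

\emph{Upper bound.} Given $\bq\in\bbC^N$, let $q(t)=\sum_{|k|\le n}q_ke^{i2\pi kt}$. Parseval's identity gives $\|q\|=\|\bq\|_2$ and $\eta^3\|q'''\|\le(3\pi)^3\|\bq\|_2$. Using $C_N\le1/N\le\eta$ and~\eqref{eq:values} with $j=0$ and $j=1$, we find
\[
\|\bW^\sH\bq\|_2^2
=\frac1N\sum_{\ell=1}^r\big(|q(\tau_\ell)|^2+C_N^2|q'(\tau_\ell)|^2\big)
\lesssim\|\bq\|_2^2.
\]
The matrices $\bW$ and $\bW^\sH$ have the same operator norm, which ends the proof. \qed

\subsection{A Remark on Large Separations}

The particular functions $h_\pm$ built in~\cite{FM} tend to $1$ as $\alpha\to\infty$. This is not part of the theorem, and nothing else in this paper depends on it. For completeness, we check that $|h_\pm(\alpha)-1|\lesssim1/\alpha$ here too, by the standard method of weights and diagonal dominance (see, \emph{e.g.},~\cite{KP}).

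Let $r\ge2$ and $m=N/\alpha$, so that $2\le m\le n$. Let $w_+$ be the trapezoid equal to $1$ on $[-n,n]$ and falling linearly to $0$ over a length $m$ on each side. Define $w_-$ likewise, with $n-m$ in place of $n$. Extend the columns~\eqref{eq:atoms} to all $k\in\bbZ$. Their Gram matrices $\bG_\pm$ for the weights $w_\pm(k)$ satisfy $\bG_-\preceq\bW^\sH\bW\preceq\bG_+$. Up to a unimodular factor, each entry of $\bG_\pm$ equals
\[
\frac1N\sum_k\phi(k)e^{i2\pi k(\tau_\ell-\tau_{\ell'})},
\quad \phi(x)=w_\pm(x)(2\pi C_Nx)^j,
\]
for some $j\in\{0,1,2\}$. If $\ell=\ell'$, the weight alters $O(m)$ bounded terms, so the entry is within $O(1/\alpha)$ of that of the identity. Otherwise let $d$ be the distance between the two sources. The total variation of $\phi'$ is $O(1/m)$, so two summations by parts show that the entry is $O(1/(Nmd^2))$. By separation, these bounds add up along a row to $O(1/(Nm\Delta(\btau)^2))=O(1/\alpha)$. Gershgorin's theorem gives the claim.

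\section{Proof of Proposition~\ref{prop:calculus}}\label{sec:proof}

We first work on $I=[-\frac12,\frac12]$. Write a polynomial of degree at most two as $p(t)=a+bt+c\,(t^2-\frac1{12})$. The three terms are orthogonal, and
\begin{equation}\label{eq:quadratic}
\|p\|_I^2=|a|^2+\frac{|b|^2}{12}+\frac{|c|^2}{180},\qquad
\|p'\|_I^2=|b|^2+\frac{|c|^2}{3}.
\end{equation}
Therefore $\|p'\|_I\le\sqrt{60}\,\|p\|_I\le8\|p\|_I$, and $\max_I|p^{(j)}|\lesssim\|p\|_I$ for $j=0,1,2$.

Next let $g$ be smooth on $I$, and let $p$ be its second order Taylor polynomial at $0$. The remainder $R=g-p$ vanishes at $0$ together with $R'$ and $R''$, so
\[
\max_I|R|\le\max_I|R'|\le\max_I|R''|\le\int_I|g'''|\le\|g'''\|_I.
\]
In particular $\|p\|_I\le\|g\|_I+\|g'''\|_I$. The triangle inequality now gives the case $L=1$ of
\begin{subequations}
\begin{align}
L\|g'\|_I&\le8\|g\|_I+9L^3\|g'''\|_I,\label{eq:localA}\\
L^{2j+1}\max_I|g^{(j)}|^2&\lesssim\|g\|_I^2+L^6\|g'''\|_I^2.\label{eq:localB}
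\end{align}
\end{subequations}
By an affine change of variable, these hold on every interval $I$ of length $L$.

Every gap has length at least $\eta$, so it can be cut into equal arcs $I$ of length $L\in[\eta,2\eta]$. Replace $L$ by $\eta$ on the left sides and by $2\eta$ on the right sides. Taking the $\ell_2$ norm of~\eqref{eq:localA} over all the arcs gives~\eqref{eq:markov}. Each $\tau_\ell$ ends one arc and starts another, so summing~\eqref{eq:localB} gives~\eqref{eq:values}. \qed

\section{Conclusion and Future Work}\label{sec:conclusion}

The stability theorem of~\cite{FM} has been reduced to the comparison~\eqref{eq:key} between a high-pass function and a piecewise quadratic. The numbers $3$, $8$ and $9$ were chosen for convenience. Keeping the constant $\sqrt{60}$ from~\eqref{eq:quadratic} and taking $\eta=\alpha/N$, the same proof gives stability for every $\alpha>\sqrt{60}/\pi\approx2.47$, with constants depending on $\alpha$. The constants it produces are crude, and it does not reach the sharp threshold of~\cite{Hockmann}. Section~\ref{sec:proof} treats the arcs independently of one another. It remains open whether higher primitives, together with their smoothness across the sources, can close this gap.

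\end{document}
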